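# Threshold estimation without a rate of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trend observed with stationary errors leaves its baseline value at an unknown threshold. Existing estimators of the threshold, including those that fit a stump to $p$-values, assume independent or short-range dependent errors. We ask how much dependence the problem itself can tolerate. If the trend stays above its baseline after the threshold, a single stump estimator is consistent for all strongly mixing errors, with no mixing rate, and for all Gaussian and all linear errors, with no mixing at all. If the trend may return to its baseline, strong mixing is no longer enough: for a threshold known to lie in $[a,b]$, the best asymptotic probability of locating it is exactly $1/\{1+\log(b/a)\}$. For errors with functional dependence measure $O(\gamma_k)$, consistent estimation is possible if and only if $\sum\gamma_k^2<\infty$. When the sum diverges, no estimator does better than guessing, even if the trend is monotone and its baseline and order of take-off are known.

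## 1. Introduction

A series of measurements often rests at a baseline level for some time and then drifts away, and one would like to date the start of the drift. Mallik et al. (2011) do this for the global temperature record. In such data a slow fluctuation of the errors can resemble the beginning of a trend, and there is only one series from which to learn how slow the fluctuations are.

Formally, we observe a continuous function $\mu$ on a grid in $[0,1]$ with stationary errors. The function equals $\tau_0$ up to a threshold $d^0$ and exceeds $\tau_0$ afterwards. Mallik et al. (2011) compute a $p$-value for the hypothesis $\mu(x)=\tau_0$ at each design point and fit a stump to these $p$-values. Their estimator is consistent with no assumption on how $\mu$ takes off, but its extension to time series requires short-range dependence. We ask whether the assumption on the errors can be removed as well.

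Later work keeps assumptions of this kind. Mallik et al. (2013) obtain rates and limit laws under short-range dependence. Vogt and Dette (2015) estimate the first departure of $\mu$ from constancy, with no sign restriction, under exponentially fast strong mixing and more than four moments. Heinrichs (2025) treats that problem when the functional dependence measure of Wu (2005) is summable. Kley et al. (2024) also assume summability, and fit a step function to blockwise tests when the signal jumps upward and then varies freely. Hušková et al. (2026) consider independent data.

A separate literature assumes only ergodicity. There, a single change between two stationary regimes can be located consistently; see Ryabko (2019). Density estimation, regression and process discrimination are impossible (Adams and Nobel, 1998; Nobel, 1999; Ryabko, 2010). These results do not settle our problem. The trend is not piecewise constant, and $\mu$ itself can be estimated under any ergodic errors by averaging over blocks. The difficulty is that $d^0$ is not a continuous functional of $\mu$, so one must decide which small deviations from the baseline are noise.

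This paper determines when that decision can be made. Theorem 1 gives a stump estimator that is consistent under strong mixing at any rate, and under arbitrary Gaussian or linear dependence. Theorem 2 shows that the sign restriction of Mallik et al. (2011) is essential under strong mixing, and computes the exact cost of dropping it. Theorem 3 shows that beyond square summability of the dependence measure the data can be useless. In particular, the boundary for consistent estimation is square summability, and not the summability assumed in the work above.

Uniform consistency is impossible even for independent errors, as Mallik et al. (2011) note. Our lower bounds are of a different kind: they concern one fixed trend and one fixed error process as the sample size grows.

## 2. Formulation and Methodology

### 2.1. Problem Formulation

Consider the model
$$Y_{i,n}=\mu(i/n)+\epsilon_i\qquad(i=1,\ldots,n),$$
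where $(\epsilon_i)_{i\in\mathbb Z}$ is strictly stationary and integrable with mean zero, and $\mu$ is continuous on $[0,1]$. Put $\tau_0=\mu(0)$ and suppose that $d^0=\inf\{x:\mu(x)\ne\tau_0\}$ lies in $(0,1)$. We call this the *unrestricted model*. The *one-sided model* requires in addition that $\mu(x)>\tau_0$ for every $x>d^0$.

Estimators take values in $[0,1]$ and may be randomized. The *success probability* of $\hat d=(\hat d_n)$ is
$$S(\hat d;\mu,\epsilon)=\lim_{t\downarrow0}\,\liminf_{n\to\infty}P(|\hat d_n-d^0|\le t),$$
so that consistency means $S=1$. Fix $0<a<b<1$. The *value* of a model and a class of errors is $\sup_{\hat d}\inf_{\mu,\epsilon}S(\hat d;\mu,\epsilon)$, where the infimum is over that class and the trends in the model with $d^0\in[a,b]$.

We write $\alpha(h)$ and $\beta(h)$ for the strong mixing and absolute regularity coefficients at lag $h$. The errors are *linear* if $\epsilon_i=\sum_{k\in\mathbb Z}\vartheta_k\zeta_{i-k}$, where $\sum\vartheta_k^2<\infty$ and the $\zeta_i$ are independent and identically distributed with mean zero and variance one.

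The errors are a *Bernoulli shift* if $\epsilon_i=g(\zeta_i,\zeta_{i-1},\ldots)$ for independent and identically distributed random elements $\zeta_i$. The functional dependence measure is $\delta_k=\|\epsilon_k-\epsilon_k'\|_2$, where $\epsilon_k'$ is obtained by replacing $\zeta_0$ with an independent copy. For a positive nonincreasing sequence $\gamma=(\gamma_k)_{k\ge0}$, let $\mathcal B(\gamma)$ be the class of square integrable Bernoulli shifts with mean zero and $\delta_k=O(\gamma_k)$.

### 2.2. A Stump Estimator that Needs No Rate

Split the series into $M=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell=\lfloor n^{1/2}\rfloor$. Let $\bar Y_j$ and $\bar\epsilon_j$ be the averages over block $j$, and let $x_j=j\ell/n$. Choose $r_n\to0$ with $r_n\ge\ell^{-1/2}$ for large $n$, for instance $r_n=1/\log n$. Define
$$A_n(x)=\frac1M\sum_{j:\,x_j\le x}|\bar Y_j-\bar Y_1|,\qquad \hat s_n=\min_{i\ge0}\,8^{i}\{A_n(2^{-i})+r_n\}.$$
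The statistic $\hat s_n$ measures the noise on an initial stretch of the series. The factor $8^i$ guards against short stretches that are quiet by chance. The working $p$-values are
$$p_j=1-\Phi\{(\bar Y_j-\bar Y_1)/\hat s_n^{1/2}\}\qquad(j=1,\ldots,M).$$
Let $\bar p$ be their average. A least squares fit of a stump with levels $\bar p$ and $0$ gives
$$\hat d_n=\arg\max_{x\in[0,1]}\mathbb M_n(x),\qquad \mathbb M_n(x)=\frac1M\sum_{j:\,x_j\le x}(p_j-\bar p/2).$$
We also consider $\tilde d_n=\inf\{x:A_n(x)>\hat s_n^{1/2}\}$, with $\inf\emptyset=1$. Neither estimator uses $\tau_0$, $a$ or $b$.

**Theorem 1.** *In the one-sided model, $\hat d_n-d^0=o_p(1)$ under any one of the following conditions:*

(a) *the errors are strongly mixing;*

(b) *the errors are Gaussian;*

(c) *the errors are linear;*

(d) $E|\bar\epsilon_1|=o(r_n^{1/2})$.

*Under* (b), (c) *or* (d), *$\tilde d_n-d^0=o_p(1)$ in the unrestricted model.*

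**Remark 1.** Condition (a) involves no rate and only a first moment. Condition (b) allows every covariance function, so the errors need not even be ergodic. Under (b) and (c) the block averages may converge arbitrarily slowly, and the proof shows that $\hat s_n$ bounds their spread regardless. Estimating the scale from the data in this way is in the spirit of self-normalization (Shao, 2010), but we need no limit law. Under (a), the $p$-values to the left of $d^0$ need not average $1/2$, which is why the upper level of the stump is taken from the data.

**Remark 2.** Condition (d) covers $\mathcal B(\gamma)$ whenever $\sum\gamma_k^2<\infty$. The martingale projections of $\epsilon_k$ satisfy $\|E(\epsilon_k\mid\zeta_i,i\le0)-E(\epsilon_k\mid\zeta_i,i<0)\|_2\le\delta_k$ (Wu, 2005), so $|\mathrm{cov}(\epsilon_0,\epsilon_h)|\le\sum_k\delta_k\delta_{k+h}$. Hence $\mathrm{var}(\bar\epsilon_1)=O(v_n)$, where
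$$v_n=\ell^{-1}\sum_{0\le h<\ell}\Big(\sum_{k\ge h}\gamma_k^2\Big)^{1/2}\to0,$$
and we may take $r_n=\max(v_n^{1/2},\ell^{-1/2})$. The choice $r_n=1/\log n$ serves for all errors with $\delta_k=O(k^{-\nu})$ and $\nu>1/2$.

### 2.3. Strongly Mixing Errors without the Sign Restriction

Strongly mixing errors cannot imitate a lasting rise, but they can imitate a brief one. This matters once $\mu$ is allowed to return to its baseline.

Let $\pi^*=1/\{1+\log(b/a)\}$. Draw $T$ independently of the data, with an atom of mass $\pi^*$ at $a$ and density $\pi^*/t$ on $(a,b)$, and put
$$\check d_n=\inf\{x\ge T:A_n(x)>A_n(T)^{1/2}\}.$$

**Theorem 2.** *In the unrestricted model with strongly mixing errors, the value is $\pi^*$, and it is attained by $\check d$. For any $c>0$, the value remains $\pi^*$ under the following further restrictions: $\tau_0=0$; $\mu\ge0$; and the errors are absolutely regular and of the form $\xi_i+W_i$, where the $\xi_i$ are independent standard normal variables and $|W_i|\le c$.*

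Thus weakening $\mu>\tau_0$ to $\mu\ge\tau_0$ beyond the threshold already rules out consistency. If $d^0$ is known to lie in $[1/4,3/4]$, the value falls from $1$ to about $0.48$.

**Remark 3.** The constant comes from counting records. A burst of noise much larger than all earlier ones cannot be told from the start of the trend, and such bursts can occur with intensity $dx/x$. The randomized cutoff is borrowed from the secretary problem with an unknown number of candidates (Hill and Krengel, 1991). The analysis of $\check d$ uses the near uniformity of the location of a maximum under mixing; compare Samorodnitsky and Shen (2013).

### 2.4. Bernoulli Shift Errors

We return to the one-sided model, and make the trend as regular as one could reasonably ask. For $p>0$, let $\mathcal C_p$ be the class of nondecreasing trends with $\tau_0=0$ such that $\mu(x)/(x-d^0)^p$ has a positive finite limit as $x\downarrow d^0$.

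**Theorem 3.** *Suppose that $\sum\gamma_k^2=\infty$, and let $p,c>0$. Let $I_1,\ldots,I_K\subset(0,1)$ be closed intervals of positive length, let $f_1,\ldots,f_K$ be nonnegative measurable functions with $\sum f_j\le1$, and let $\pi>1/K$. For every estimator $\hat d$ there are an index $j$, a trend $\mu\in\mathcal C_p$ with $d^0\in I_j$, and errors $\epsilon\in\mathcal B(\gamma)$ such that*
$$\liminf_{n\to\infty}Ef_j(\hat d_n)\le\pi.$$
*The errors can be taken of the form $\xi_i+W_i$, where the $\xi_i$ are independent standard normal variables and $|W_i|\le c$.*

If the $f_j$ are indicators, the theorem says that the data do not help in choosing among $K$ possible locations of the threshold.

**Remark 4.** The proof builds errors that climb through a long cascade of increasing amplitudes, and trends that continue the cascade. Ramsey's theorem supplies a set of amplitudes on which the estimator is insensitive to the amplitudes actually used. It then cannot tell where the errors stop and the trend begins. This use of Ramsey's theorem follows Moran et al. (1985) and Alon et al. (2019). Defeating an estimator along a sparse sequence of sample sizes is the approach of Adams and Nobel (1998) and Ryabko (2010), which we put in the form of a category argument.

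## 3. Consequences

**Corollary 1.** *In either model, a consistent estimator for the class $\mathcal B(\gamma)$ exists if and only if $\sum\gamma_k^2<\infty$. If the sum diverges, the value is zero, and every estimator satisfies*
$$\sup_{\mu\in\mathcal C_p,\ d^0\in[a,b]}\ \sup_{\epsilon\in\mathcal B(\gamma)}\ \limsup_{n\to\infty}E|\hat d_n-d^0|\ge(b-a)/2.$$
*The constant estimator $(a+b)/2$ attains this bound.*

*Proof.* Sufficiency is Theorem 1 with Remark 2. Suppose that the sum diverges. Apply Theorem 3 to $K$ disjoint subintervals of $[a,b]$ and the indicators of disjoint neighborhoods of them. The value is at most $1/K$ for every $K$, so it is zero.

For the risk bound, take $I_1=[a,a+t]$, $I_2=[b-t,b]$, $f_2(x)=\min\{1,(x-a)_+/(b-a)\}$ and $f_1=1-f_2$. If $d^0\in I_j$, then $|x-d^0|\ge(b-a)\{1-f_j(x)\}-t$ for all $x$. Let $t\downarrow0$ and $\pi\downarrow1/2$. $\square$

For $\gamma_k=(k+1)^{-\nu}$, the value therefore jumps from $0$ to $1$ as $\nu$ passes $1/2$. Table 1 collects the results.

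**Table 1.** The value of the problem when $d^0\in[a,b]$.

| Errors | One-sided model | Unrestricted model |
|---|---|---|
| Gaussian or linear | $1$ | $1$ |
| $\mathcal B(\gamma)$ with $\sum\gamma_k^2<\infty$ | $1$ | $1$ |
| Strongly mixing | $1$ | $1/\{1+\log(b/a)\}$ |
| $\mathcal B(\gamma)$ with $\sum\gamma_k^2=\infty$ | $0$ | $0$ |
| Stationary and ergodic | $0$ | $0$ |

## 4. Concluding Discussion

Strong mixing and representation as a Bernoulli shift are two standard descriptions of weak dependence. They behave very differently here once rates are removed. For a trend that stays above its baseline, the first guarantees consistency and the second guarantees nothing. Slow decay of correlations is not the obstacle, since every Gaussian process is covered by Theorem 1.

Our results concern consistency only. The papers cited in Section 1 also give rates, and some allow locally stationary errors, which Theorem 1 does not. We have not studied the finite sample behavior of our estimators. The errors in the lower bounds depend on the estimator, and may defeat it only along a sparse sequence of sample sizes. Finally, the choice of $r_n$ in Remark 2 depends on $\gamma$, and we have not settled whether one estimator can serve all square summable $\gamma$ at once.

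## Appendix: Proofs

### A.1. Auxiliary results

Let $\mathcal W$ be a set of bounded stationary sequences with mean zero, containing the zero sequence. Suppose that each $W\in\mathcal W$ has a finite *size* $\|W\|\ge\|W_0\|_\infty$, which vanishes for the zero sequence. Let $\mathcal E(\mathcal W,c)$ be the class of errors
$$\epsilon=\xi+\sum_{k\ge1}W^{(k)},\qquad W^{(k)}\in\mathcal W,\qquad\sum_k\|W^{(k)}\|<c,$$
where the summands are independent and $\xi$ is standard Gaussian white noise. The first lemma produces errors at which a pointwise guarantee survives small perturbations, uniformly in $n$.

**Lemma 1.** *For $\Pi$ in a countable set, let $q_{n,\Pi}(\epsilon)=E\varphi_{n,\Pi}(\epsilon_1,\ldots,\epsilon_n)$, where $\varphi_{n,\Pi}$ is measurable with values in $[0,1]$. Suppose that $\liminf_nq_{n,\Pi}(\epsilon)>\pi$ for every $\Pi$ and every $\epsilon\in\mathcal E(\mathcal W,c)$. Then there are $\epsilon^*\in\mathcal E(\mathcal W,c)$ and numbers $\kappa(\Pi)>0$ and $n(\Pi)$ such that*
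$$q_{n,\Pi}(\epsilon^*+W)\ge\pi$$
*whenever $n\ge n(\Pi)$ and $W\in\mathcal W$ is independent of $\epsilon^*$ with $\|W\|\le\kappa(\Pi)$.*

*Proof.* Let the distance between distinct $W,W'\in\mathcal W$ be $\|W\|+\|W'\|$. A Cauchy sequence is eventually constant or tends to zero, so this metric is complete. Sequences $(W^{(k)})$ with summable sizes form a complete space under the sum of the coordinate distances. Its open subset $\{\sum\|W^{(k)}\|<c\}$ is therefore a Baire space.

The map $w\mapsto E\varphi_{n,\Pi}(\xi+w)$ is Lipschitz on $\mathbb R^n$. Coupling equal coordinates identically shows that $q_{n,\Pi}$ is continuous on our Baire space. For each $\Pi$, the closed sets
$$F_N(\Pi)=\{q_{n,\Pi}\ge\pi\text{ for all }n\ge N\}\qquad(N\ge1)$$
cover the space, so the union of their interiors is open and dense. Choose a point $(W^{(k)})$ that lies in this union for every $\Pi$, and let $\epsilon^*$ be the corresponding errors.

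For each $\Pi$, some $F_{n(\Pi)}(\Pi)$ contains a ball of radius $2\kappa(\Pi)$ about this point. If $\|W\|\le\kappa(\Pi)$ and $k$ is large, replacing $W^{(k)}$ by $W$ gives a point of the ball. The resulting errors differ from $\epsilon^*+W$ by at most $\|W^{(k)}\|$. Let $k\to\infty$ with $n$ fixed. $\square$

**Lemma 2.** *The following bounds hold in total variation distance.*

(i) *If a Poisson process has intensity at least $\Lambda$ on an interval $J$, adding an independent uniform point of $J$ changes its law by at most $(\Lambda|J|)^{-1/2}$.*

(ii) *Adding an independent Poisson process of intensity $v$ to one of intensity $u$ changes its law by at most $(\int v^2/u)^{1/2}$.*

*Proof.* In (i), by superposition we may assume that the intensity equals $\Lambda$ on $J$. The likelihood ratio is then the number of points in $J$ divided by $\Lambda|J|$, which has mean one and variance $(\Lambda|J|)^{-1}$. In (ii), the Kullback–Leibler divergence is $\int\{(u+v)\log(1+v/u)-v\}\le\int v^2/u$, and Pinsker's inequality applies. $\square$

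The next lemma is the only place where divergence of $\sum\gamma_k^2$ is used.

**Lemma 3.** *Suppose that $\sum\gamma_k^2=\infty$. Let $W$ be stationary with mean zero and $|W_i|\le e$, where $e>0$. For each $n$, the law of $(W_1,\ldots,W_n)$ is a weak limit of laws of $(V_1,\ldots,V_n)$, where $V$ is a Bernoulli shift with mean zero, $|V_i|\le2e$ and $\delta_k\le e\gamma_k$ for all $k$.*

*Proof.* Mark each integer $s$ independently with probability $\rho$, and attach to it an independent copy $W^{[s]}$ of $W$. Put $V_i=W^{[s]}_{i-s}$, where $s$ is the last marked integer in $[i-T,i]$, and put $V_i=0$ if there is none. If $\rho$ is small and $T$ is then large, with high probability the same $s$ is used for $i=1,\ldots,n$. Given this event, $(V_1,\ldots,V_n)$ has the law of $(W_1,\ldots,W_n)$.

The mark and the copy at $s$ can be generated from one standard normal variable $Z_s$. Hence $V_i=F(Z_{i-T},\ldots,Z_i)$ with $|F|\le e$. By approximation in $L_1$ we may take $F$ to be Lipschitz, with constant $C_F$ say.

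Now replace $Z_i$ by $\tilde Z_i=\sum_{k=0}^Rc_k\zeta_{i-k}$, where the $\zeta_i$ are independent standard normal variables and
$$c_k=\pm\gamma_{k+T}/\Gamma_R,\qquad\Gamma_R^2=\sum_{k=0}^R\gamma_{k+T}^2.$$
Put $c_k=0$ for other $k$. With independent random signs, $E(\sum_kc_kc_{k+h})^2=\sum_kc_k^2c_{k+h}^2\le\gamma_0^2/\Gamma_R^2$ for $h\ge1$. Since $\Gamma_R\to\infty$, the signs can be fixed so that the covariances of $\tilde Z$ at lags $1,\ldots,n+T$ tend to zero as $R\to\infty$. Then $(\tilde Z_{1-T},\ldots,\tilde Z_n)$ converges in law to $(Z_{1-T},\ldots,Z_n)$.

Since $\gamma$ is nonincreasing, the sequence $F(\tilde Z_{i-T},\ldots,\tilde Z_i)$ has
$$\delta_k\le C_F\Big(2\sum_{h=0}^Tc_{k-h}^2\Big)^{1/2}\le C_F\{2(T+1)\}^{1/2}\gamma_k/\Gamma_R,$$
which is at most $e\gamma_k$ for large $R$. Finally, subtract the mean. It is bounded by $e$ and tends to zero along the approximation. $\square$

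**Lemma 4.** *Let the errors be strongly mixing, and let $F_n$ be the distribution function of $\bar\epsilon_1$.*

(i) *For each $x\in(0,1]$, $\ \sup_y|M^{-1}\sum_{j:\,x_j\le x}1(\bar\epsilon_j\le y)-xF_n(y)|=o_p(1)$.*

(ii) *Fix $1\le r'\le r$. For each $n$, let $X_1,\ldots,X_r$ be identically distributed functions of the errors in $r$ disjoint intervals, whose mutual distances tend to infinity. Then $\liminf_nP(\max_{k\le r'}X_k=\max_{k\le r}X_k)\ge r'/r$.*

*Proof.* The average in (i) has variance at most $M^{-1}\{1+2\sum_{h=1}^M\alpha(h)\}$, which tends to zero. The same bound holds with strict inequality in the indicator. Bracketing at finitely many quantiles of $F_n$ gives uniformity in $y$.

For (ii), write $X_k=Q_n(U_k)$, where $Q_n$ is the common quantile function and $U_k$ is the randomized probability integral transform of $X_k$. By strong mixing, $(U_1,\ldots,U_r)$ converges in law to independent uniform variables. The largest $U_k$ is thus among the first $r'$ with probability tending to $r'/r$, and $Q_n$ is nondecreasing. $\square$

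### A.2. Proof of Theorem 1

*Step 1: general facts.* Put $e_n=\max_{j\le M}E|\bar\epsilon_j-\bar\epsilon_1|$. By the mean ergodic theorem and stationarity, the $\bar\epsilon_j$ converge in $L_1$, uniformly in $j$, to the same invariant random variable. Hence $e_n\to0$, and
$$A_n(x)=\int_0^x|\mu(y)-\tau_0|\,dy+o_p(1),\qquad A_n(d^0)=O_p(e_n).\tag{1}$$
Taking a fixed $i$ with $2^{-i}\le d^0$ shows that $\hat s_n=o_p(1)$.

*Step 2: the scale estimate.* We show that each of (b), (c) and (d) implies
$$e_n/\hat s_n^{1/2}=o_p(1).\tag{2}$$
Under (d) this follows from $\hat s_n\ge r_n$.

Under (b) or (c), put $\Delta_h=\bar\epsilon_{1+h}-\bar\epsilon_1$ and $\rho(h)=\|\Delta_h\|_2$. There is a constant $C$, depending only on the law of the errors, such that
$$\sup_zP(|\Delta_h-z|\le y)\le Cy/\rho(h)\qquad(y\ge\ell^{-1/2}).\tag{3}$$
This is immediate under (b).

Under (c) we use the Kolmogorov–Rogozin inequality (Petrov, 1995, Theorem 2.15). With $\mathcal Q(X,y)=\sup_zP(z\le X\le z+y)$, it states that for independent $X_k$ and $0<y_k\le y$,
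$$\mathcal Q\Big(\sum_k X_k,y\Big)\le C_0\,y\Big[\sum_k y_k^2\{1-\mathcal Q(X_k,y_k)\}\Big]^{-1/2},$$
where $C_0$ is an absolute constant. It extends to convergent series, because adding independent terms cannot increase $\mathcal Q$. Now $\Delta_h=\sum c_k\zeta_k$, where $\sum c_k^2=\rho(h)^2$ and, by the Cauchy–Schwarz inequality, $|c_k|\le2\|\vartheta\|_2\ell^{-1/2}$. Choose $0<v\le1/\|\vartheta\|_2$ with $\mathcal Q(\zeta_0,v)<1$. Applying the inequality with $y_k=v|c_k|$, and with $2y$ in place of $y$, gives (3).

Let $\sigma_n=\max_{0\le h<M}\rho(h)$, so that $e_n\le\sigma_n\le2\|\epsilon_0\|_2$. We may assume that $\sigma_n>0$. Fix $t\in(0,1)$, and for $x=2^{-i}$ put $y=t\sigma_nx^3$. We bound the probability of the event $A_n(x)+r_n\le y$.

The event is empty unless $y\ge r_n\ge\ell^{-1/2}$, which forces $x$ to exceed a constant multiple of $\ell^{-1/6}$. For large $n$ and all such $x$, the number $k$ of blocks with $x_j\le x$ satisfies $k-1\ge xM/2$. By stationarity, $\rho$ is symmetric and subadditive on $\mathbb Z$. Each $h<M$ is a sum of at most $2/x$ integers from $[0,k-1]$, so
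$$\rho^*=\max_{0\le h<k}\rho(h)\ge x\sigma_n/2.$$

Let $h^*$ attain this maximum, and let $D=\{0\le h<k:\rho(h)\ge\rho^*/2\}$. For every $0\le h<k$, subadditivity puts $h$ or $|h^*-h|$ in $D$. The map $h\mapsto|h^*-h|$ is at most two to one, so $|D|\ge k/3\ge xM/6$.

If $A_n(x)\le y$, at least half of the $h\in D$ therefore satisfy $|\bar Y_{1+h}-\bar Y_1|\le12y/x$. By (3), whatever the trend, each of these inequalities has probability at most $C(12y/x)/(x\sigma_n/4)=48Ctx$. By Markov's inequality, our event has probability at most $96Ctx$. Summing over $i$ gives $P(\hat s_n\le t\sigma_n)\le192Ct$ for large $n$. Thus $\sigma_n/\hat s_n=O_p(1)$, and (2) follows because $\hat s_n=o_p(1)$.

By (1) and (2), $A_n(d^0)\le\hat s_n^{1/2}<A_n(d^0+t)$ with probability tending to one, for every small $t>0$. This proves the claim about $\tilde d_n$.

*Step 3: the stump.* Consider the one-sided model. For small $t>0$, let $2c_t>0$ be the minimum of $\mu-\tau_0$ on $[d^0+t/2,1]$. For large $n$ and all $x_j\ge d^0+t$,
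$$Ep_j\le e_n/c_t+E\{1-\Phi(c_t/\hat s_n^{1/2})\}\to0.$$
Hence $M^{-1}\sum_{j:\,x_j>d^0}p_j=o_p(1)$.

We next find $u_n\in[0,1]$ with $1/u_n=O_p(1)$ such that
$$M^{-1}\sum_{j:\,x_j\le x}p_j=u_nx+o_p(1)\qquad(0<x\le d^0).\tag{4}$$
Under (b), (c) or (d), take $u_n=1/2$ and note that $M^{-1}\sum_{j:\,x_j\le d^0}|p_j-1/2|\le A_n(d^0)/\hat s_n^{1/2}=o_p(1)$.

Under (a), for $x_j\le d^0$ we have $p_j=\int1(\bar\epsilon_j\le\bar\epsilon_1+z\hat s_n^{1/2})\,d\Phi(z)$. Lemma 4(i) gives (4) with
$$u_n=\int F_n(\bar\epsilon_1+z\hat s_n^{1/2})\,d\Phi(z)\ge F_n(\bar\epsilon_1)/2.$$
Since $P\{F_n(\bar\epsilon_1)\le t\}\le t$, we have $1/u_n=O_p(1)$.

The partial sums of the $p_j$ are monotone, so they equal $u_n\min(x,d^0)+o_p(1)$ uniformly in $x\in[0,1]$, after division by $M$. In particular $\bar p=u_nd^0+o_p(1)$, and
$$\sup_{x\in[0,1]}\big|\mathbb M_n(x)/u_n-\{\min(x,d^0)-xd^0/2\}\big|=o_p(1).$$
The limit is continuous and has its unique maximum at $d^0$. Hence $\hat d_n$ is consistent. $\square$

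### A.3. Proof of Theorem 2

*The value is at least $\pi^*$.* Condition on a value $T\le d^0$. Let $m_n$ be a median of $\bar\epsilon_1$, and put
$$Z_j=|\bar\epsilon_j-m_n|,\qquad B_n(x)=M^{-1}\sum_{j:\,x_j\le x}Z_j.$$
Fix a large integer $r$. Cover the blocks with $x_j\le d^0$ by $r$ consecutive periods, each consisting of a long stretch of $2r^2L$ blocks followed by a short stretch of $L$ blocks. Here $L$ is the least integer for which this is possible, so $L\to\infty$. Let $X_k$ and $X_k'$ be the sums of the $Z_j$ over the $k$th long and short stretches.

Each long stretch contains $r^2$ runs of $L$ blocks, separated from each other and from the next short stretch by at least $L$ blocks. Lemma 4(ii) therefore gives $\limsup_nP(X_k'>X_k)\le1/r^2$.

For large $n$, the first $r'=\lceil rT/d^0\rceil-1$ periods lie in $[0,T]$. Apply Lemma 4(ii) again, now to $X_1,\ldots,X_r$. With probability at least $T/d^0-2/r-o(1)$,
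$$MB_n(d^0)\le2r\max_{k\le r}X_k=2r\max_{k\le r'}X_k\le2rMB_n(T).$$

By Lemma 4(i), with probability tending to one, at least $TM/3$ of the blocks with $x_j\le T$ have $\bar\epsilon_j\le m_n$, and at least $TM/3$ have $\bar\epsilon_j\ge m_n$. On that event $A_n(T)\ge TZ_1/3$. Also $|A_n(x)-B_n(x)|\le Z_1$ for $x\le d^0$. So, with probability at least $T/d^0-2/r-o(1)$,
$$A_n(d^0)\le(2r+1)(1+3/T)A_n(T)\le A_n(T)^{1/2},$$
where the last step uses $A_n(T)=o_p(1)$. On this event $\check d_n\ge d^0$.

By (1), $P(\check d_n\le d^0+t\mid T)\to1$ for every $t>0$. Letting $r\to\infty$ and applying Fatou's lemma,
$$S(\check d;\mu,\epsilon)\ge E\{(T/d^0)1(T\le d^0)\}=\pi^*\frac a{d^0}+\pi^*\frac{d^0-a}{d^0}=\pi^*.$$

*The value is at most $\pi^*$.* Let $\mathcal W_1$ consist of the bounded, stationary, finitely dependent sequences with mean zero, with size $\|W\|=\|W_0\|_\infty+\beta_W(1)$. The coefficient $\beta(h)$ is a total variation distance, and so it is subadditive over independent summands. By dominated convergence, all errors in $\mathcal E(\mathcal W_1,c)$ are absolutely regular.

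Suppose that an estimator has $S>\pi$ for all these errors and all $\mu\ge0$ with $\tau_0=0$ and $d^0\in[a,b]$. We show that $\pi\le\pi^*$.

Fix $\theta>0$, $0<t<(b-a)/2$ and positive integers $K$ and $J$. Let $N_1,\ldots,N_K$ be independent Poisson processes on $\mathbb R$ of rate $\theta$. Let $\psi$ be continuous, with $0<\psi\le1$ on $(0,1)$ and $\psi=0$ elsewhere. For rational $u_j\in(0,1/J)$, put
$$\mu_k(x)=\psi(x-b)+\sum_{j\le k}u_j\max_{s\in N_j,\ s\ge0}\psi\{(x-s)/u_j\}\qquad(k=0,\ldots,K).$$
The threshold $D_k$ of $\mu_k$ is the minimum of $b$ and the nonnegative points of $N_1,\ldots,N_k$. Let $R_0$ be the sure event, and let $R_k=\{a\le D_k<D_{k-1}-2t\}$ for $k\ge1$.

The conditional laws $\Pi(u_1,\ldots,u_k)$ of $\mu_k$ given $R_k$ form a countable family. Let $q_{n,\Pi}(\epsilon)$ be the probability that $|\hat d_n-d^0|\le t$ when the trend is drawn from $\Pi$, independently of the errors. By Fatou's lemma, Lemma 1 applies. It provides errors $\epsilon^*$ and tolerances $\kappa(\Pi)$.

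We now turn the remaining bumps into errors. Put
$$G_j(x)=u_j\max_{s\in N_j}\psi\{(x-s)/u_j\},$$
and define $G_j'$ in the same way from an independent Poisson process $N_j'$ of rate $\theta/J$. Since $N_j$ is distributed as a superposition of $J$ copies of $N_j'$, we have $c_j=EG_j(0)/EG_j'(0)\le J$. Let $V_j=G_j-c_jG_j'$.

For every $n$, the sequence $V_j(i/n)$ belongs to $\mathcal W_1$ and is bounded by $Ju_j$. Resampling the Poisson points in $(-\infty,0)$ makes the terms with $i\ge1$ independent of the original terms with $i\le0$. It changes them with probability at most $4\theta u_j$, so $\beta(1)\le4\theta u_j$. Thus $\sum_{j>k}V_j(i/n)$ has size at most $(J+4\theta)\sum_{j>k}u_j$, for every $n$. Choose $u_1,\ldots,u_K$ in turn, so small that this bound is at most $\kappa\{\Pi(u_1,\ldots,u_k)\}$ for every $k$.

On $[0,1]$ we have $\mu_k+\sum_{j>k}V_j=\mu_K$, unless for some $j>k$ the process $N_j$ has a point in $(-u_j,0)$ or $N_j'$ has a point in $(-1,1)$. This exception has probability at most $3K\theta/J$. Both it and the $V_j$ with $j>k$ are independent of $(\mu_k,R_k)$. Let $\hat d_n^*$ be the estimator computed from $\mu_K(i/n)+\epsilon_i^*$. For large $n$, Lemma 1 gives
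$$P(|\hat d_n^*-D_k|\le t\mid R_k)\ge\pi-3K\theta/J\qquad(k=0,\ldots,K).$$

On $R_k$ we have $D_j-D_k>2t$ for all $j<k$. Hence the events $R_k\cap\{|\hat d_n^*-D_k|\le t\}$ are disjoint, and
$$(\pi-3K\theta/J)\sum_{k=0}^KP(R_k)\le1.$$
Let $J\to\infty$ and then $t\downarrow0$. For $k\ge1$, $P(R_k)$ tends to $\int_a^b\theta e^{-k\theta x}dx$. Letting $K\to\infty$ gives
$$\pi\Big(1+\int_a^b\frac{\theta}{e^{\theta x}-1}\,dx\Big)\le1.$$
As $\theta\downarrow0$, the integral tends to $\log(b/a)$. Thus $\pi\le\pi^*$. $\square$

### A.4. Proof of Theorem 3

Let $\mathcal W_2$ consist of the bounded Bernoulli shifts with mean zero for which the size $\|W\|=\|W_0\|_\infty+\sup_k\delta_k/\gamma_k$ is finite. Collecting the innovations of all the summands into one vector shows that $\mathcal E(\mathcal W_2,c)\subset\mathcal B(\gamma)$.

Suppose that the theorem fails. Then some estimator satisfies $\liminf_nEf_j(\hat d_n)>\pi$ for every $j$, every $\mu\in\mathcal C_p$ with $d^0\in I_j$, and every $\epsilon\in\mathcal E(\mathcal W_2,c)$.

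Fix $\eta>0$ with $K(\pi-9\eta)>1$. Choose $\lambda>0$ and then positive integers $B$ and $L$ such that
$$\max_j(\lambda|I_j|)^{-1/2}\le\eta,\qquad P\{\mathrm{Poisson}(2\lambda)\ge B\}\le\eta,\qquad\frac{B+1}{L+1}\le\eta.$$

*Step 1: configurations.* For positive integers $h$ and $r$, called levels and marks, define
$$\Lambda(h,r)=0\quad(h>r),\qquad\Lambda(r,r)=1,\qquad\Lambda(h,r)=2^r\Lambda(h+1,r)^2\quad(h<r).$$
Give mark $r$ the weight $w_r=2^{-r}/\Lambda(1,r)$. Since $\Lambda(h,r)$ is nonincreasing in $h$, for all $h<h'$ we have
$$\sum_rw_r\Lambda(h,r)\le2^{1-h},\qquad\sum_{r\ge h'}\frac{\Lambda(h',r)^2}{\Lambda(h,r)}\le2^{1-h'},\qquad\Lambda(h,h')\ge2^{h'}.\tag{5}$$

A *configuration* $\omega$ is a set of marked points $(t,r)\in\mathbb R\times\mathbb N$. It defines the function
$$g_\omega(x)=\sum_{(t,r)\in\omega:\ x-1\le t<x}w_r(x-t)^p.$$
On $(0,1]$, this function depends only on the points with $t\in(-1,1)$.

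A *segment* of level $h$ on $[s,s')$ consists of a *head*, which is the point $(s,h)$, and a *cloud*, which is a Poisson process on $(s,s')\times\mathbb N$ with intensity $\Lambda(h,r)\,dt$. By (5), its total weight is almost surely finite. Clouds of different segments are always taken to be independent.

Let $\mathbf t\subset(-1,1)$ have $m\ge0$ points, and let $S$ be a set of $m+1$ levels. The points cut $[-1,1)$ into $m+1$ intervals. Let $\omega(\mathbf t,S)$ consist of segments on these intervals, with the levels of $S$ assigned in decreasing order from left to right.

*Step 2: the trends.* Let $S=\{h_0>\cdots>h_B\}$ and $j\le K$. Draw $d$ uniformly from $I_j$, and let $N$ be an independent Poisson process of rate $\lambda$. Cut $[d,1)$ at the first $B$ points of $N\cap(d,1)$, or at all of them if there are fewer. Let $\omega$ consist of segments of levels $h_0,h_1,\ldots$ on the successive pieces, and let $\Pi(j,S)$ be the law of $g_\omega$ on $[0,1]$.

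Almost surely, $g_\omega$ is continuous and nondecreasing on $[0,1]$ and vanishes on $[0,d]$. The total weight in $(d,x)$ tends to zero as $x\downarrow d$, so $g_\omega(x)/(x-d)^p\to w_{h_0}$. Thus $g_\omega\in\mathcal C_p$, with threshold $d$.

By Fatou's lemma, Lemma 1 applies to the countable family $\Pi(j,S)$, with $q_{n,\Pi(j,S)}=Ef_j(\hat d_n)$. Fix the resulting errors $\epsilon^*$. For a random function $g$ independent of $\epsilon^*$, write $\hat d_n[g]$ for the estimator computed from $g(i/n)+\epsilon_i^*$. Because $\epsilon^*$ contains Gaussian white noise, $q_{n,\Pi}(\epsilon^*+W)$ is weakly continuous in the law of $(W_1,\ldots,W_n)$. Lemma 3 therefore extends the conclusion of Lemma 1 to
$$Ef_j(\hat d_n[g_\omega+G])\ge\pi\qquad\{n\ge n(\Pi)\}.\tag{6}$$
Here $g_\omega$ has law $\Pi=\Pi(j,S)$, and $G$ is any independent stationary process on $\mathbb R$ with mean zero and $|G|\le\kappa(\Pi)/3$.

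*Step 3: a homogeneous set of levels.* Put
$$F_{n,j}(\mathbf t,S)=Ef_j(\hat d_n[g_{\omega(\mathbf t,S)}]),$$
so that $\sum_jF_{n,j}(\mathbf t,S)\le1$. Let $\mathbf T$ be a Poisson process of rate $\lambda$ on $(-1,1)$, and let $\mathbf T_j=\mathbf T\cup\{d\}$, where $d$ is independent and uniform on $I_j$. For $1\le k\le m\le B$ and $|S|=m+1$, define
$$\phi_n(S;j,k)=E\{F_{n,j}(\mathbf T_j,S)\mid\mathbf T_j\text{ has }m\text{ points and }d\text{ is the }k\text{th smallest}\}.$$
There are countably many triples $(S,j,k)$. Restrict $n$ from now on to a subsequence along which every $\phi_n(S;j,k)$ has a limit $\phi(S;j,k)$.

Color each $S$ by the array of integers $\lfloor\phi(S;j,k)/\eta\rfloor$. Ramsey's theorem (Ramsey, 1930) states that if the $(m+1)$-element subsets of an infinite set are finitely colored, some infinite subset has all its $(m+1)$-element subsets of one color. Apply it for $m=1,\ldots,B$ in turn. We obtain an infinite set $H$ of levels such that
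$$|\phi(S;j,k)-\phi(S_m;j,k)|<\eta\qquad(S\subset H,\ |S|=m+1,\ k\le m\le B),\tag{7}$$
where $S_m$ denotes the $m+1$ smallest elements of $H$.

From now on, the trends are drawn from $\Pi(j,S_B)$, where $S_B=\{h_0>\cdots>h_B\}$. Choose $e>0$ with $3(L+1)e\le\min_j\kappa\{\Pi(j,S_B)\}$.

*Step 4: the perturbation.* Take levels $h_1'>\cdots>h_L'>h_0$ from $H$, with $h_L'$ to be chosen large. Let $Z(t)$ be a stationary Markov chain on $\{0,\ldots,L\}$ that steps up by one, modulo $L+1$, at rate $\lambda$. Its jump times after $-1$ form a Poisson process $N'$, independent of the uniformly distributed state $z=Z(-1)$.

Let $\omega'$ have a segment of level $h_i'$ on each sojourn in a state $i\ge1$, and no points on the sojourns in state $0$. Define
$$G(x)=\min\{g_{\omega'}(x),e\}-(L+1)\,E[\min\{g_{\omega'}(0),e\}]\,1\{Z(x)=0\}.$$
This process is stationary, has mean zero and is bounded by $(L+1)e$. So (6) holds for every $j$.

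By (5), the expected weight of $\omega'$ in $(-1,1)$ is at most $(4+2\lambda)2^{-h_L'}$. For large $h_L'$, that weight exceeds $e$ with probability at most $\eta$. The chain avoids state $0$ on $[-1,1]$ if $1\le z\le L-B$ and it makes at most $B$ jumps there. These two conditions fail with total probability at most $2\eta$. Hence $G=g_{\omega'}$ on $(0,1]$ with probability at least $1-3\eta$, and for large $n$,
$$Ef_j(\hat d_n[g_{\omega\cup\omega'}])\ge\pi-3\eta.\tag{8}$$

*Step 5: the trend hides the perturbation beyond the threshold.* Restrict all configurations to $(-1,1)$. Let $\tilde\omega$ be obtained from $\omega\cup\omega'$ by deleting the points of $\omega'$ in $(d,1)$. We claim that, for large $h_L'$, the laws of $\tilde\omega$ and $\omega\cup\omega'$ are within $\eta$ in total variation.

First condition on $d$, $N$, the chain, and the part of $\omega'$ to the left of $d$. On $(d,1)$, every level of $\omega$ is smaller than every level of $\omega'$. By Lemma 2(ii) and (5), deleting the clouds of $\omega'$ on $(d,1)$ changes the law by at most $2^{(1-h_L')/2}$.

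To delete the heads, divide $(d,1)$ into $Q$ equal cells. Some cell contains two points of $N'$ with probability at most $\lambda^2/Q$. Condition on $d$, $N$, $z$, the chain and $\omega'$ to the left of $d$, and the number of points of $N'$ in each cell. If no cell has two points, the heads are independent and uniform in distinct cells, and their marks are determined and at least $h_L'$. By (5), the clouds of $\omega$ have intensity at least $2^{h_L'}$ at each of these marks. There are at most $Q$ heads, so by Lemma 2(i), deleting them changes the law by at most
$$\lambda^2/Q+Q^{3/2}\,2^{-h_L'/2}(1-\max I_j)^{-1/2}.$$
Taking $Q$ large and then $h_L'$ large proves the claim for all $j$. Fix the levels $h_i'$ accordingly. From (8),
$$Ef_j(\hat d_n[g_{\tilde\omega}])\ge\pi-4\eta.\tag{9}$$

*Step 6: the contradiction.* Consider the set
$$\{N'\cap(-1,d)\}\cup\{d\}\cup\{N\cap(d,1)\}.$$
Jointly with $d$, it has the law of $\mathbf T_j$, and it is independent of $z$, so we identify it with $\mathbf T_j$. Let $m$ be its cardinality and $k$ the rank of $d$ in it. The event $A=\{m\le B,\ 1\le z\le L-B\}$ has probability at least $1-2\eta$.

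On $A$, given $z$, $d$ and $\mathbf T_j$, the configuration $\tilde\omega$ has the law of $\omega(\mathbf T_j,S)$ on $(-1,1)$, where
$$S=\{h_z'>\cdots>h_{z+k-1}'>h_0>\cdots>h_{m-k}\}\subset H.$$
This set depends only on $(z,m,k)$, and has finitely many possible values. By (7), for large $n$ in our subsequence, $\phi_n(S;j,k)\le\phi_n(S_m;j,k)+2\eta$ for all of them. Averaging over $(z,m,k)$ and using (9),
$$\pi-6\eta\le E\{f_j(\hat d_n[g_{\tilde\omega}])1_A\}\le EF_{n,j}(\mathbf T_j,S_{|\mathbf T_j|})+2\eta.$$

By Lemma 2(i) and the choice of $\lambda$, the laws of $\mathbf T_j$ and $\mathbf T$ are within $\eta$ in total variation. Therefore
$$\pi-9\eta\le EF_{n,j}(\mathbf T,S_{|\mathbf T|})\qquad(j=1,\ldots,K).$$
The right sides sum to at most one. This gives $K(\pi-9\eta)\le1$, contrary to the choice of $\eta$. $\square$
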